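# Ignoring Correlation in Random Bilinear Equations: Gradient Flow Recovery Despite Spurious Minima

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of $h\in\mathbb R^L$ and $x\in\mathbb R^P$ from $M$ noiseless equations $y_m=\langle a_m,h\rangle\langle b_m,x\rangle$. The vectors $a_m$ and $b_m$ are standard and jointly Gaussian, with unknown canonical correlations $\rho_1\ge\rho_2\ge\cdots$. The spectral initializer designed for uncorrelated data can then miss the signal by nearly $45^\circ$. We prove that least-squares gradient flow from this initializer, taken with a sufficiently short and explicit length, still recovers $hx^T$ exactly with high probability. It suffices that $\rho_2<1$, which is necessary for all signals to be identifiable, and that $M\gtrsim(L+P)\log(L+P)$, with a constant polynomial in $1/(1-\rho_1\rho_2)$. The reason is not a benign landscape. With the same order of measurements, we find the exact curve in $(\rho_1,\rho_2)$ beyond which some signals have spurious local minima. For cross-covariance $\rho I$, the threshold is $\rho^2=(\sqrt{17}-1)/8$.**

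***Index Terms*—Bilinear equations, canonical correlations, gradient flow, spectral initialization, spurious local minima.**

## I. Introduction

Consider the system
$$y_m=(a_m^Th)(b_m^Tx),\qquad m=1,\dots,M,\tag{1}$$
with fixed nonzero unknowns $h\in\mathbb R^L$, $x\in\mathbb R^P$, where $L,P\ge2$. The pairs $(a_m,b_m)$ are i.i.d. and jointly Gaussian. Each vector has mean zero and identity covariance, and $C=\mathbb E[a_mb_m^T]$ has singular values $1\ge\rho_1\ge\rho_2\ge\cdots$.

Marques, Mateos and Eldar [1] solve (1) by gradient descent and offer two spectral initializers. The first assumes $C=0$, and the second needs to know $C$. In their tests with $C=0.25I$ and $C=0.75I$, the first worked although its assumption was false. This suggests a question: *how strong must the correlation be before ignoring it leads to a wrong solution?*

**Relation to prior work.** Two-stage solvers of this kind follow Wirtinger flow [2]. Recovery guarantees are known for independent measurement vectors [3]–[5] and for Fourier–Gaussian designs [6]. The closest result is due to McRae [7], who proves that the landscape is benign for independent sub-Gaussian vectors when $M\gtrsim(L+P)\log(L+P)$. His deterministic theorem requires a ratio of isometry constants below about $1.42$.

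Under two-sided restricted isometry, the sharp ratio for a benign rank-one landscape is $3$ [8], [9]. For $C=\rho I$, even the expected loss has ratio $(1+3\rho^2)/(1-\rho^2)$ on rank-two matrices. This exceeds $3$ when $\rho^2>1/3$ and is unbounded as $\rho\to1$. Small initialization is known to act as a power method under strong isometry assumptions [10]. Avoidance of spurious minima by gradient flow was studied for phase retrieval in [11], by simulation and statistical physics.

**Contributions.** Theorem 1 shows that the correlation can be ignored whenever $\rho_2<1$, given enough measurements. It concerns continuous-time descent from the directions used in [1], with a restricted initial length. Theorem 2 gives the exact correlation threshold for a benign landscape. Together they exhibit a range of correlations in which spurious minima exist, the initializer is inconsistent, and recovery is still exact. The main tool is an explicit invariant region, the convex hull of the origin and a ball around the solution.

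*Notation:* Set $n=L+P$, $k=\rho_1\rho_2$ and $g=1-k$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Constants hidden in $\lesssim$, $\gtrsim$ and $O(\cdot)$ are absolute, and $c$ is a small absolute constant. A quadratic form and its bilinear form share a symbol.

## II. Problem Formulation and Main Results

By rescaling, we take $|h|=|x|=1$ and write $X_*=hx^T$. The least-squares loss is
$$f(u,v)=\tfrac12\hat Q(uv^T-X_*),\qquad \hat Q(Z)=\frac1M\sum_m(a_m^TZb_m)^2 .$$

### A. Gradient flow from the correlation-blind initializer

The first initializer of [1] uses the top unit singular vectors $u_1,v_1$ of $Y=M^{-1}\sum_m y_ma_mb_m^T$. With $\theta=h^TCx$, the Gaussian fourth-moment formula gives
$$\mathbb EY=hx^T+Cxh^TC+\theta C .\tag{2}$$
The bias can be large. Let $C=\rho I$ and fix $h^Tx>0$. As $\rho\to1$, both top singular vectors of (2) tend to the bisector of $h$ and $x$, which can be nearly $45^\circ$ from each.

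We study the flow
$$\dot u=-\nabla_uf,\qquad \dot v=-\nabla_vf .\tag{3}$$

**Theorem 1** *There is an absolute constant $c_1$ with the following property. Suppose $\rho_2<1$ and $M\ge c_1g^{-6}n\log(n/g)$. Then, with probability at least $1-c_1/M$, the top singular value of $Y$ is simple and the following hold.*

*(a) For every $0<s\le\frac12\|Y\|^{1/2}$ and $0<\delta<1$, the flow (3) started at $(su_1,sv_1)$ satisfies*
$$\|u(\tau)v(\tau)^T-hx^T\|_F\le\delta\quad\text{for all }\tau\ge c_1g^{-6}\log\frac n{s\delta}.$$

*(b) Let $u_0,v_0$ be unit vectors with $u_0^Tu_1+v_0^Tv_1\ne0$. For all sufficiently small $s>0$, depending on the data and on $u_0,v_0$, the flow started at $(su_0,sv_0)$ satisfies $uv^T\to hx^T$.*

Independent, uniformly random directions meet the condition in (b) almost surely.

### B. The correlation threshold

Define
$$\omega=\sqrt{(1+2\rho_1^2)(1+2\rho_2^2)},\qquad \Theta=\frac1{1-k}-\frac1{\omega-k}-\frac2{\omega+k}.$$

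**Theorem 2** *Suppose $\rho_2<1$ and $\Theta\ne0$. There is a constant $c_2$, depending only on $(\rho_1,\rho_2)$, such that the following hold for $M\ge c_2n\log n$.*

*(a) If $\Theta<0$, then for each $(h,x)$, with probability at least $1-c_2/M$, every point with $\nabla f=0$ and $\nabla^2f\succeq0$ satisfies $uv^T=hx^T$.*

*(b) If $\Theta>0$, there is a nonempty open set of unit pairs $(h,x)$ such that, for each of them, $f$ has a non-global local minimum with probability at least $1-c_2/M$.*

### C. Concentration

The expectation of $\hat Q$ is
$$Q(Z)=\|Z\|_F^2+\langle C,Z\rangle^2+\operatorname{tr}(ZC^TZC^T)\ \ge\ g\|Z\|_F^2 .\tag{4}$$
The inequality holds because the trace equals $\sum_{i,j}\rho_i\rho_jZ_{ij}Z_{ji}$ in the singular bases of $C$.

Put $\Delta=\hat Q-Q$ and $\mathcal T=\{ux^T+hv^T: u\in\mathbb R^L,v\in\mathbb R^P\}$. As in [7], we use a lower bound on all low-rank matrices and a tight upper bound only on $\mathcal T$.

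**Lemma 1** *Let $0<\varepsilon\le\frac12$, and let $M$ exceed a large absolute multiple of $\varepsilon^{-2}n\log(n/\varepsilon)$. With probability $1-O(1/M)$:*

- *(E1) $\Delta(Z)\ge-\varepsilon\|Z\|_F^2$ whenever $\operatorname{rank}Z\le2$;*
- *(E2) $|\Delta(Z)|\le\varepsilon\|Z\|_F^2$ on $\mathcal T$, and $\|Y-\mathbb EY\|\le\varepsilon$;*
- *(E3) $\hat Q(Z)\lesssim n^2\|Z\|_F^2$ for all $Z$.*

*Proof:* Stack $a_m,b_m$ into $\psi_m\in\mathbb R^n$. Chebyshev's inequality gives $M^{-1}\sum_m|\psi_m|^4\lesssim n^2$ with probability $1-O(1/M)$. This implies (E3).

An average of $M$ i.i.d. nonnegative variables $\xi$ falls below its mean by $t$ with probability at most $\exp(-Mt^2/2\mathbb E\xi^2)$ [12]. For $Z$ of rank at most two and unit Frobenius norm, $\mathbb E(a_m^TZb_m)^4\lesssim1$. These matrices have an $\eta$-net of size at most $(9/\eta)^{2(n+1)}$ [13, Lemma 3.1]. Take $\eta=c\varepsilon/n^2$ and $t=\varepsilon/2$. A union bound and (E3) give (E1).

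For (E2), write $Z=ux^T+hv^T$ with $u\perp h$ and expand $(a_m^TZb_m)^2$. It suffices that $M^{-1}\sum_m\xi_m\psi_m\psi_m^T$ be within $c\varepsilon$ of its mean for each of $\xi_m=(a_m^Th)^2$, $(b_m^Tx)^2$ and $y_m$.

Truncate $\xi_m$ at a large multiple of $\log M$. This changes a sample with probability $O(1/M)$ and changes the mean by $O(1/M)$. For a unit vector $p$ and $j\ge2$, the truncated variable $\xi_m(p^T\psi_m)^2$ has $j$th absolute moment at most $j!\,O(1)^j(\log M)^{j-2}$. Bernstein's inequality on a $\frac14$-net bounds the failure probability by
$$2\cdot9^n\exp\!\big(-cM\varepsilon^2/(1+\varepsilon\log M)\big)=O(1/M).\qquad\blacksquare$$

## III. An Invariant Region for Correlated Data

Changing the signs of all $b_m$ and $y_m$ preserves $f$ and $Y$, so assume $\theta\ge0$. Set
$$w=\frac1{\sqrt2}\begin{bmatrix}u\\v\end{bmatrix},\qquad e=\frac1{\sqrt2}\begin{bmatrix}h\\x\end{bmatrix},\qquad K=\begin{bmatrix}0&C\\C^T&0\end{bmatrix}.$$
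For the analysis only, add the balancing term of [14]:
$$\hat\Phi(w)=f(u,v)+\tfrac18(|u|^2-|v|^2)^2 .$$
The flow (3) conserves $|u|^2-|v|^2$. From a start with $|u|=|v|$, it is therefore $\dot w=-\hat G(w)$, where $\hat G=\frac12\nabla\hat\Phi$.

### A. The expected gradient

Let $N=Cxh^TC-\theta C$, and define the symmetric matrix $\Gamma$ by $w^T\Gamma w=|w|^2-u^T(hx^T+N)v$. By (2) and (4), the expectations of $\hat\Phi$ and $\hat G$ are
$$\Phi(w)=\tfrac12(|w|^2-1)^2+w^T\Gamma w+(w^TKw-\theta)^2,$$
$$G(w)=(|w|^2-1)w+\Gamma w+2(w^TKw-\theta)Kw .\tag{5}$$

**Lemma 2** *We have $\|hx^T+N\|=1$, $\Gamma e=0$ and $\Gamma\preceq2I$. If $d_\perp$ is the component of $d$ orthogonal to $e$, then*
$$d^T\Gamma d\ge g|d_\perp|^2,\tag{6}$$
$$d^T\Gamma d\ge|d_\perp|^2+\theta\,d^TKd-(e^TKd)^2.\tag{7}$$

*Proof:* Observe that
$$u^TNv=(u^TCx)(h^TCv)-\theta\,u^TCv=-\det\big([h,u]^TC[x,v]\big).$$
Hence $Nx=0$, $N^Th=0$ and $\|N\|\le k$, which proves the first three claims.

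Both sides of (6) and (7) are unchanged when a multiple of $e$ is added to $d$. So take $d=(u,v)/\sqrt2\perp e$. Then $(u^Th)(x^Tv)\le0$, and $d^T\Gamma d\ge|d|^2-u^TNv$. Now (6) follows from $\|N\|\le k$, and (7) follows from $(u^TCx)(h^TCv)\le(e^TKd)^2$. ■

### B. The region

Let $R=\max\{(1-\theta)/2,\ g/8\}\le\frac12$, and define
$$\mathcal B=\{|w-e|^2\le R\},\qquad \mathcal B_0=\{|w-e|^2\le g/8\},\qquad \Omega=\operatorname{conv}(\{0\}\cup\mathcal B).$$
Let $\mathcal K$ be the cone generated by $\mathcal B$. For $w\in\mathcal K\setminus\{0\}$, let $\varphi$ be its angle with $e$, so that $\sin^2\varphi\le R$. Let $p$ be the projection of $e$ onto the ray through $w$.

Call $w$ *inner* if $|w|\le|p|$, and *outer* if $|w|\ge|p|$. The latter is equivalent to $w^T(w-e)\ge0$. Away from $0$, the boundary of $\Omega$ is $C^1$ and has two parts:

- inner points with $\sin^2\varphi=R$, where the outward normal is $p-e$;
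- outer points of $\partial\mathcal B$, where the outward normal is $w-e$.

**Lemma 3** *Let $w\in\Omega\setminus\{0\}$.*

*(a) If $w$ is outer or $w\in\mathcal B_0$, then $G(w)^T(w-e)\ge g^2|w-e|^2/12$.*

*(b) If $w$ is inner and $\sin^2\varphi=R$, then $G(w)^T(p-e)\gtrsim g^3|w|$.*

*(c) If $w$ is inner and $w\notin\mathcal B_0$, then $G(w)^T(p-e)\gtrsim g^3|w|$ or $-G(w)^Te\gtrsim g|w|$.*

*Proof:* (a) Put $d=w-e$, $D=|d|^2$, $\ell=w^Td$, $j=w^TKd$ and $\kappa=d^TKd$. Then
$$|\kappa|\le D,\qquad |d_\perp|^2=D-(\ell-D)^2,\qquad e^TKd=j-\kappa .$$
By (5),
$$T:=G(w)^Td=\ell(2\ell-D)+d^T\Gamma d+2j(2j-\kappa).\tag{8}$$
If $D\le g/8$, then (6) gives
$$T\ge gD+(\ell^2+\ell D-D^2)-D^2/4\ge gD-\tfrac32D^2\ge gD/2 .$$
Otherwise $\ell\ge0$ and $D\le(1-\theta)/2$. Substituting (7) into (8),
$$T\ge\ell^2+\ell D+3j^2+D(1-\theta-2D)\ge\ell^2+\ell D+3j^2.\tag{9}$$
Combining (6), (8) and (9),
$$gD/2-T\le d^T\Gamma d\le T+\ell D+2|j|D\le2T+2D\sqrt{T/3}.$$
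Since $D\le\frac12$, this is impossible if $T<g^2D/12$.

For (b) and (c), write $w=\lambda p$ with $|w|\le\lambda\le1$. Now put $d=p-e$, $D=|d|^2=\sin^2\varphi$ and $j=p^TKd$, so that $|d_\perp|^2=D(1-D)$. Since $p\perp d$,
$$G(w)^Td=\lambda A(w^TKw),\qquad A(t):=d^T\Gamma d+2(t-\theta)j .$$
The function $A$ is affine. Part (a) at the point $p$ and inequality (6) give, respectively,
$$A(p^TKp)\ge g^2D/12,\qquad A(\theta)\ge g^2D/12.\tag{10}$$

(b) Here $D=R\ge g/8$, and $w^TKw$ lies between $0$ and $p^TKp$. By (10), it suffices to show $A(0)\ge gR^2$.

Let $K_2$ be the compression of $K$ to the orthonormal basis $p/|p|,\,d/|d|$, with diagonal entries $\kappa_1,\kappa_2$. Let $\gamma=d^T\Gamma d/|d_\perp|^2\in[g,2]$. Inequality (7) says that $\gamma\ge1+\det K_2$. Since $\det(I-K_2)\ge0$, we get $\gamma\ge\kappa_1+\kappa_2$.

Put $\eta=\theta-1+2R\ge0$. Expanding $\theta=(p-d)^TK(p-d)$ yields
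$$2j=R(\kappa_1+\kappa_2)+(1-2R)\kappa_1-\theta\le R\gamma-\eta .$$
Therefore
$$A(0)=\gamma R(1-R)-2\theta j\ge\gamma R^2+\eta(\theta-\gamma R).$$
The last term is nonnegative, because $\eta>0$ forces $R=g/8$ and $\theta>3/4$.

(c) Put $\sigma=|w|^2$ and $t=w^TKw$. As $w$ is inner and outside $\mathcal B_0$,
$$1-\sigma\ge|w-e|^2\ge\max\{g/8,\ \sin^2\varphi\}.$$
Let $r=e^TKw_\perp/|w_\perp|$, with $r=0$ if $w_\perp=0$. Then $r^2\le1-\theta^2$ and
$$G(w)^Te=(w^Te)(\sigma-1+\Xi),\qquad \Xi=2(t-\theta)(\theta+r\tan\varphi).$$
Since $w^Te\ge|w|/\sqrt2$, the second alternative holds whenever $\Xi\le\frac56(1-\sigma)$. This happens in two cases.

First, if $0\le t\le\theta$, then Cauchy–Schwarz and $\varphi\le\pi/4$ give
$$\Xi\le2\theta\big(\sqrt{1-\theta^2}\tan\varphi-\theta\big)_+\le\sec\varphi-1\le\tfrac56\sin^2\varphi.\tag{11}$$
Second, if $\sin\varphi\le(1-\sigma)/12$, then $|t-\sigma\theta|\le2\sin\varphi$ gives
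$$\Xi\le4\sin\varphi+4\tan\varphi\le10\sin\varphi\le\tfrac56(1-\sigma).$$

In the remaining case, $t=\lambda^2p^TKp$ is outside $[0,\theta]$, so it lies between $\theta$ and $p^TKp$. Also $|w-e|\le\sin\varphi+1-\sigma\le13\sin\varphi$, so $D\gtrsim g$. Now (10) gives the first alternative. ■

### C. Finitely many measurements

The test directions above are all positive combinations of $w$ and $-e$. Along such directions, one-sided concentration is enough.

**Lemma 4** *Assume (E1) and (E2) with $\varepsilon\le cg^3$. For $w\in\Omega\setminus\{0\}$:*

*(a) $\hat G(w)^T(w-e)\gtrsim g^2|w-e|^2$ if $w$ is outer or $w\in\mathcal B_0$;*

*(b) $\hat G(w)^T(p-e)\gtrsim g^3|w|$ if $w$ is inner and $\sin^2\varphi=R$;*

*(c) $|\hat G(w)|\gtrsim g^3|w|$ if $w\notin\mathcal B_0$.*

*Proof:* Let $X=uv^T$ and $S=ux^T+hv^T\in\mathcal T$. Every linear combination of $X,S,X_*$ has rank at most two. For any $\lambda$,
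$$\begin{aligned}2(\hat G-G)^T(w-\lambda e)&=\Delta(X-X_*,\,2X-\lambda S)\\&=2\Delta(X-\lambda S/4)-\lambda^2\Delta(S)/8-\langle Y-\mathbb EY,\,2X-\lambda S\rangle .\end{aligned}$$
Take $\lambda=\Lambda|w|$ with $\Lambda\ge1$. Since $|w|\le2$, conditions (E1) and (E2) give
$$(\hat G-G)^T(w/|w|-\Lambda e)\ge-O(\varepsilon)\Lambda^2|w|.\tag{12}$$

For $\lambda=1$, put $S'=S-2X_*\in\mathcal T$. The same expression then equals
$$2\Delta(X-X_*-S'/4)-\Delta(S')/8\ \ge\ -O(\varepsilon)|w-e|^2 .$$
This proves (a), and hence (c) at outer points.

The choice $\Lambda=\sec\varphi$ in (12) proves (b). It also proves (c) under the first alternative of Lemma 3(c). Under the second alternative, $|G(w)|\lesssim|w|$ allows us to choose $1\le\Lambda\lesssim1/g$ with $G^T(w/|w|-\Lambda e)\ge|w|$. Then (12) gives $|\hat G|\gtrsim g|w|$. ■

### D. Proof of Theorem 1

Work on the event of Lemma 1 with $\varepsilon=cg^3$. By Lemma 4, the field $-\hat G$ points strictly into $\Omega$ at every nonzero boundary point. The origin is an equilibrium and cannot be reached in finite time. Thus $\Omega\setminus\{0\}$ is forward invariant.

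*Step 1: The initializer lies in $\pm\Omega$.* This is a Perron–Frobenius argument. The linear part of $-\hat G$ is
$$\mathcal Y=\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix}.$$
Letting $w\to0$ in Lemma 4(b) shows that $\mathcal Yw$ points strictly into $\mathcal K$ on $\partial\mathcal K\setminus\{0\}$. Hence $\exp(\tau\mathcal Y)$ preserves $\mathcal K$ for $\tau\ge0$, and no eigenvector lies on $\partial\mathcal K$.

Since $\mathcal K$ has interior, it contains a vector with nonzero projection on the top eigenspace. Applying $\exp(\tau\mathcal Y)$, normalizing and letting $\tau\to\infty$ gives a top eigenvector in $\mathcal K$. The eigenspace is a line, since otherwise its unit sphere would be connected and would meet $\partial\mathcal K$. Up to an irrelevant sign, $(u_1,v_1)$ is therefore interior to $\mathcal K$.

By (2) and Lemma 2, $\|Y\|\le1+2\theta+\varepsilon$. Thus $|w(0)|^2=s^2\le1-R\le\cos^2\varphi$, and $w(0)$ is an inner point of $\Omega$.

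*Step 2: The flow stays away from zero.* On $\mathcal K$, the middle inequality in (11) gives
$$e^T(\mathbb E\mathcal Y)w=(w^Te)\big(1+2\theta(\theta+r\tan\varphi)\big)\ge(2-\sqrt2)\,w^Te .$$
So $e^T\mathcal Yw\gtrsim|w|$. By (E3), the cubic part of $\hat G$ is $O(n^2|w|^3)$. Hence $w^Te$ increases whenever $|w|\le c/n$. It follows that $|w(\tau)|\ge s_0$ for all $\tau$, with $s_0\gtrsim\min\{s,1/n\}$.

*Step 3: The flow reaches $\mathcal B_0$.* Let $V=\hat\Phi(0)-\hat\Phi(w)$, so that $\dot V=2|\hat G|^2$. Euler's identity for the quadratic and quartic parts of $\hat\Phi$ gives $2V=w^T\mathcal Yw-\hat G^Tw$. Outside $\mathcal B_0$, Lemma 4(c) therefore yields
$$|V|+s_0^2\lesssim|w|^2+|\hat G||w|\lesssim g^{-6}\dot V .$$
Thus $\operatorname{arsinh}(V/s_0^2)$ grows at rate $\gtrsim g^6$. Since $|V|\lesssim n^2$ on $\Omega$, the flow enters $\mathcal B_0$ within time $O(g^{-6}\log(n/s))$. By Lemma 4(a), it stays there, and $|w-e|$ decays exponentially at rate $\gtrsim g^2$. This proves (a).

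*Step 4: Small initialization.* Let $w_0=(u_0,v_0)/\sqrt2$. For some finite $\tau$, the vector $\exp(\tau\mathcal Y)w_0$ is interior to $\pm\mathcal K$, as in the power-method view of [10]. At that time, $w(\tau)=s\exp(\tau\mathcal Y)w_0+o(s)$ as $s\to0$. For small $s$, this point lies in $\pm\Omega\setminus\{0\}$, and Steps 2 and 3 apply. ■

## IV. Spurious Local Minima

### A. Coordinates for two dimensions

Let $C=\operatorname{diag}(\rho_1,\rho_2)$ and $\nu=\big((1+2\rho_1^2)/(1+2\rho_2^2)\big)^{1/4}$. Write a $2\times2$ matrix as
$$Z=\frac1{\sqrt2}\begin{bmatrix}(\xi_1+\xi_3)/\nu&\xi_4+\xi_2\\ \xi_4-\xi_2&\nu(\xi_1-\xi_3)\end{bmatrix}.$$
These coordinates diagonalize both $Q$ and the symmetric bilinear form defined by $[Z,Z]=2\det Z$:
$$Q(Z)=\sum_iq_i\xi_i^2,\qquad [Z,Z]=\sum_i\pi_i\xi_i^2,$$
$$q=(\omega+k,\ 1-k,\ \omega-k,\ 1+k),\qquad \pi=(1,1,-1,-1).$$
Thus $\Theta=1/q_2-1/q_3-2/q_1$. From $(1+2k)^2\le\omega^2\le3+6k^2\le(2+k)^2$, we get
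$$q_2\le q_4\le q_3\le q_1\le2q_4.\tag{13}$$
The function $\Theta$ increases in $\omega$ and in $k$, hence in each $\rho_i$.

At $X=uv^T\ne0$, the tangent matrices $W=u'v^T+uv'^T$ are those with $[X,W]=0$. They satisfy $[W,W]=-2[X,u'v'^T]$. With $H=X-X_*$, the first- and second-order conditions for $f$ therefore say that, for some $\lambda$,
$$\hat Q(H,\cdot)=\lambda[X,\cdot],\qquad \hat Q(W)\ge\lambda[W,W]\ \text{ for all tangent }W.\tag{14}$$

### B. Proof of Theorem 2(a)

By Lemma 1, it suffices to show that (E1) and (E2) exclude spurious second-order points for some $\varepsilon=\varepsilon(\rho_1,\rho_2)>0$. Suppose instead that there is a sequence of instances with $\varepsilon\to0$, each having such a point $(u,v)$.

Restrict the first variable to a plane containing $u,h$, and the second to a plane containing $v,x$. Reductions of this kind appear in [8]. Conditions (E1), (E2) and second-order criticality survive. In suitable bases, $C$ becomes a diagonal $2\times2$ matrix with singular values at most $\rho_1,\rho_2$. By monotonicity, it is enough to prove $\Theta\ge0$ for a limit of these matrices.

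*Step 1: Passing to a limit.* Stationarity gives $\hat Q(H)=-\hat Q(H,X_*)$. Testing the Hessian along $(th,x/t)$ and optimizing over $t>0$ gives
$$2\hat Q(H)\le\inf_{t>0}\hat Q(thv^T+ux^T/t)\lesssim\|X\|_F .$$
Since $\hat Q(H)\ge(g-\varepsilon)\|H\|_F^2$, the matrix $X$ stays away from $0$. It also stays away from $X_*$, by Lemma 4(a) applied after balancing $(u,v)$.

Stationarity and Cauchy–Schwarz give $\hat Q(H)\le\hat Q(X_*-W)$ for every tangent $W$. Taking multiples of $ux^T$ and of $hv^T$,
$$\hat Q(H)\lesssim\min\{\sin^2\angle(u,h),\ \sin^2\angle(v,x)\}\le|[X,X_*]|/\|X\|_F .$$
So $\hat Q(H)$ and $X$ are bounded, and $[X,X_*]$ stays away from $0$. Pass to a subsequence along which $C$, $X$, $X_*$ and $\hat Q(H)$ converge. Then $\lambda=-\hat Q(H)/[X,X_*]$ has a nonzero limit.

The form $\Delta+\varepsilon\|\cdot\|_F^2$ is positive semidefinite, is bounded at $H$, and tends to zero on $\mathcal T$. By Cauchy–Schwarz, $\Delta(H,\cdot)\to0$ on $\mathcal T=\{W:[X_*,W]=0\}$. In the limit, for some $\mu$,
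$$Q(H,\cdot)=\lambda[X+\mu X_*,\cdot],\tag{15}$$
$$Q(W)\ge\lambda[W,W]\quad\text{on }\mathcal V=\{W:[X,W]=[X_*,W]=0\}.\tag{16}$$
Evaluating (15) at $H$ gives $Q(H)=(1-\mu)\lim\hat Q(H)$. By (E1) and (4), $0\le\mu<1$.

*Step 2: Moment identities.* Let $\zeta_i$ be the coordinates of $(X+\mu X_*)/(1+\mu)$, and put $z_i=\lambda\pi_i/q_i$. By (15), $X$ has coordinates $(1+\mu z_i)\zeta_i$ and $X_*$ has coordinates $(1-z_i)\zeta_i$.

Let $z$ be a random variable equal to $z_i$ with probability proportional to $\zeta_i^2/q_i$. The equations $\det X=\det X_*=0$ become
$$\mathbb E[(1+\mu z)^2/z]=\mathbb E[(1-z)^2/z]=0 .$$
Hence
$$\mathbb Ez=\frac2{1-\mu}\ge2,\qquad \mathbb E[1/z]=2-\mathbb Ez\le0.\tag{17}$$
Let $\alpha\le\beta$ be the two positive $z_i$, and let $-\eta$ be the negative one closest to zero. Always $(z-\beta)(z+\eta)/z\le0$. Taking expectations and using (17),
$$\beta-\eta\ge2.\tag{18}$$

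Suppose that $\alpha>1$. The form $Q-\lambda[\cdot,\cdot]=\sum_iq_i(1-z_i)\xi_i^2$ then has signature $(2,2)$. By (16), it is nonnegative on the plane $\mathcal V$. So it is nonpositive on the orthogonal complement of $\mathcal V$ with respect to this form.

The vector with coordinates $(z_i-2)\zeta_i$ lies in the span of $X$ and $X_*$. That complement therefore contains the vector with coordinates $\pi_i(z_i-2)\zeta_i/(q_i(1-z_i))$. Hence $\mathbb E[(z-2)^2/(z-1)]\ge0$. By (17), this reads
$$\mathbb E\frac1{z(z-1)}\ge1\qquad\text{if }\alpha>1.\tag{19}$$

*Step 3: The threshold.* If $\lambda<0$, then $(\alpha,\beta,\eta)=|\lambda|(1/q_3,1/q_4,1/q_1)$. By (13), $\beta\le2\eta$, so (18) gives $\alpha\ge\eta\ge2$. Then $z(z-1)\ge2$ always, contradicting (19).

Thus $\lambda>0$ and $(\alpha,\beta,\eta)=\lambda(1/q_1,1/q_2,1/q_3)$, so
$$\lambda\Theta=\beta-\eta-2\alpha .$$
If $\alpha\le1$, then (18) gives $\Theta\ge0$.

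If $\alpha>1$, let $J=(\alpha-1)(\beta-1)(1+\eta)$. From $\eta\ge\alpha$ and (18), we have $4(\alpha-1)\le J\le\alpha\beta\eta$. At each value of $z$,
$$0\ge\frac{(z-\alpha)(z-\beta)(z+\eta)}{z(z-1)}=z+1-\alpha-\beta+\eta+\frac J{z(z-1)}-\frac{\alpha\beta\eta-J}z .$$
Taking expectations with (17) and (19) gives $\alpha+\beta-\eta-3\ge J$. Hence $\lambda\Theta\ge J-3(\alpha-1)>0$. Both cases contradict $\Theta<0$. ■

### C. Proof of Theorem 2(b)

Work in the singular bases of $C$. In the first two coordinates, take unit vectors $h\propto(1,-\nu)$ and $x\propto(1,\nu)$, and pad all vectors with zeros. Consider the swapped pair
$$(u,v)=\sqrt\chi\,(x,h),\qquad \chi=\frac{q_3-q_2}{q_3+q_2},$$
and call the corresponding point $w_\dagger$.

Up to a common factor, $X_*$ and $X=uv^T$ have coordinates $(0,1,1,0)$ and $\chi(0,-1,1,0)$. Thus $Q(H,\cdot)=\lambda[X,\cdot]$ on the leading block, with $\lambda=2q_2q_3/(q_3-q_2)$. The condition $\Theta>0$ says exactly that $\lambda<q_1$. Tangent matrices have $\xi_3=-\xi_2$, so
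$$Q(W)-\lambda[W,W]=(q_1-\lambda)\xi_1^2+(q_2+q_3)\xi_2^2+(q_4+\lambda)\xi_4^2$$
is positive definite on them. The balancing term is positive along the remaining direction, which rescales $u$ against $v$.

Now perturb by $(u',v')$ supported outside the first two coordinates. The function $\Phi$ is even in this perturbation, so there are no linear or mixed second-order terms. Its quadratic term is
$$\tfrac\chi2(|u'|^2+|v'|^2)+(2\chi-1)\theta\,u'^TCv'.$$
From $\lambda<q_1\le2q_3$ we get $\frac13<\chi<1$. So $|2\chi-1|<\chi$, and this term is positive definite too.

Thus $w_\dagger$ is a nondegenerate local minimum of $\Phi$ with positive value. The lower bound on its Hessian and the upper bound on nearby third derivatives do not depend on the dimension. Hence there are a ball about $w_\dagger$ avoiding $0$, and a number $\eta_0>0$, such that
$$\Phi\ge\eta_0\ \text{ in the ball},\qquad \Phi\ge\Phi(w_\dagger)+\eta_0\ \text{ on its boundary}.$$
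The radius and $\eta_0$ depend only on $(\rho_1,\rho_2)$. After halving $\eta_0$, both bounds persist for all nearby $(h,x)$.

For small $\varepsilon$, (E1) gives $\hat\Phi\ge\Phi-\eta_0/3$ on the ball. Chebyshev's inequality gives $\hat\Phi(w_\dagger)\le\Phi(w_\dagger)+\eta_0/3$ with probability $1-O(1/(M\eta_0^2))$. So $\hat\Phi$ has an interior local minimum with positive value.

Stationarity under rescaling forces $|u|=|v|$ at this minimum. Any nearby pair can be balanced by a small rescaling that preserves $f$. The point is therefore a local minimum of $f$ with $f>0$. ■

### D. Special cases

For $C=\rho I$, the condition $\Theta>0$ becomes $4\rho^4+\rho^2>1$, that is,
$$\rho>\sqrt{(\sqrt{17}-1)/8}\approx0.6248 .$$
The example above has $h\perp x$, and the spurious minimum of the expected loss is $(\rho x,\rho h)$. The two correlations tested in [1] lie on opposite sides of this threshold.

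If $C$ has rank one, then $k=0$ and $\Theta=1-3/\omega<0$. Theorem 2(a) applies even if one direction is perfectly correlated.

If $\rho_2=1$, the first two coordinates of $a_m$ and $b_m$ coincide in the singular bases. A rank-one matrix supported on that block gives the same data as its transpose within the block. The assumption $\rho_2<1$ in Theorem 1 therefore cannot be dropped.

## V. Conclusions

With order $n\log n$ Gaussian measurements and $\rho_2<1$, correlation creates spurious minima for some signals when $\Theta>0$, and the landscape is benign when $\Theta<0$. In both regimes, gradient flow from the shortened correlation-blind initializer recovers the signal with high probability. The factor $g^{-6}$ has not been optimized. Explicit step sizes for the discrete iteration, longer initial vectors and non-Gaussian designs are not covered here.
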